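# RoPE Attention Is Hard to Train Under Every Non-Degenerate Positional Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** General RoPE attention places a matrix $W_{i-j}$ between query $i$ and key $j$. Its gradient can be approximated in almost linear time when the dimension is $d=O(\log n)$ and the entries are $o(\sqrt{\log n})$. The known lower bound sets every $W_t$ to the identity, so it leaves open whether another encoding allows fast training with larger entries. We prove a lower bound for each encoding separately. Fix any efficiently computable encoding with a common support of size $O(d)$, and suppose that $n^\alpha$ token pairs have a position matrix of nuclear norm $\Omega(d)$, where $\alpha>1$. Under the Orthogonal Vectors Hypothesis, the time exponent for $d=O(\log n)$ and entries $O(\sqrt{\log n})$ is at least $\alpha$, even with additive error $1$ and polynomial-time preprocessing. For encodings with a bounded number of positions per row and column, we give a matching algorithm. We also find the exact trade-off between time and entry size for encodings with power-law decay, and prove an unconditional communication bound.

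## 1 Introduction

Rotary Position Embedding (RoPE) [SAL+24] is a standard way to give a Transformer access to relative positions. Alman and Song [AS25] generalized it by letting $W_{-(n-1)},\dots,W_{n-1}$ be arbitrary bounded matrices with a common support of size $O(d)$. This class contains rotations, decaying rotations [SDP+23], and learned diagonal tables [HLXX20]. They computed the forward pass in almost linear time for entries of size $B=o(\sqrt{\log n})$. Cao, Huo, Liang, Shi and Song [CHL+24] stated the same running time for the gradient, together with a quadratic lower bound for larger entries.

The algorithm covers every encoding, but the lower bound covers only $W_t=I$, which is attention without positions. Hardness extends easily to exact rotations, because they can be absorbed into the queries and keys. A general table cannot be absorbed. If each $W_t$ is a diagonal matrix of pseudorandom signs, for instance, then a large inner product between a query and a key says nothing about the sign of their score, and the known reductions fail. A model designer is free to choose the encoding, so we ask:

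> *Is there a positional encoding under which RoPE attention can be trained quickly beyond the bounded entry regime?*

We show that an encoding can achieve this only by being degenerate on almost all token pairs. Call a pair $(i,j)$ *active* if the average singular value of $W_{i-j}$ is at least a constant. Our contributions are the following.

- For every fixed encoding with $n^\alpha$ active pairs, the Orthogonal Vectors Hypothesis rules out time $n^{\alpha-q}$ for the forward pass and the gradient at $d=C\log n$ and $B=C\sqrt{\log n}$. Here $q>0$ is arbitrarily small and $C$ is a large enough constant (Theorem 6.1). In particular, every sparse orthogonal encoding needs essentially quadratic time.
- We give an algorithm that matches this bound when the support has bounded degree (Theorem 4.1 and Corollary 6.2).
- If such an encoding is well conditioned and decays like $|t|^{-a}$, then the optimal time exponent for $B=n^b$ is exactly $1+\min\{1,2b/a\}$ (Corollary 6.3).
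- With no hypothesis, we show that the query side and the key side must exchange $n^{\alpha-1-q}$ bits (Theorem 6.4).

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the problems. Section 4 gives the algorithm. Section 5 builds the reduction, and Section 6 derives the lower bounds. Section 7 concludes.

## 2 Related Work

**Fast RoPE Attention.** The combination of polynomial approximation with the Fast Fourier Transform (FFT) is due to [AS25], and the gradient problem is from [CHL+24]. Our algorithm is a modest extension of their method. It evaluates the large scores directly, as sparse-plus-low-rank methods do [CDW+21].

**Hardness of Attention.** The threshold $\sqrt{\log n}$ was found in [AS23] for the forward pass and in [AS24] for the gradient. Other regimes are treated in [GHS+25], and constant error at the threshold in [HAP+26]. These results concern $W_t=I$, and the RoPE lower bounds of [AS25, CHL+24] are inherited from this case. We borrow two ideas: comparing real keys with dummy keys [AS23, HAP+26], and reading the gradient along a path of weights [AS24].

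The bounds above were stated under the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see [BG26, Section 1.3]). We use only the weaker Orthogonal Vectors Hypothesis, which to our knowledge remains open.

**Hardness of Approximation.** We need maximum inner product to be hard to approximate within every constant factor. Chen [Che18] proved this, building on [ARW17, Rub18]. Absorbing preprocessing by making many small calls is a standard device in that line of work.

## 3 Preliminaries on RoPE Attention

Section 3.1 fixes notation, Section 3.2 defines the problems, and Section 3.3 states the hardness assumption.

### 3.1 Notation

Logarithms are natural. For a matrix $A$, we write $A_i$ for row $i$, $\|A\|_\infty$ for the largest absolute entry, $\|A\|_1$ for the sum of the absolute entries, and $\|A\|_*$ for the sum of the singular values. Input numbers are fixed-point numbers with $O(\log n)$ bits. Algorithms may be randomized, with success probability $2/3$.

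### 3.2 Problem Definition

**Definition 3.1 (Encoding).** An $(n,d)$-*encoding* is a sequence $W=(W_t)_{|t|<n}$ of $d\times d$ matrices with $\|W_t\|_\infty\le1$. Let $S$ be the union of their supports. The encoding is $\kappa$-*sparse* if $|S|\le\kappa d$. It has *degree* $\Delta$ if each row and each column contains at most $\Delta$ positions of $S$.

The $O(1)$-sparse encodings are exactly the class in [AS25, CHL+24]. Rotations have degree $2$. In degree $\Delta$, the sign matrix of $W_t$ has operator norm at most $\Delta$, so

$$\|W_t\|_*\le\|W_t\|_1\le\Delta\|W_t\|_*.\tag{1}$$

The first inequality holds for every matrix.

**Definition 3.2 (Forward pass and gradient for a fixed encoding).** The input consists of $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$ and $X_1,X_2,Y\in\mathbb R^{d\times d}$. The matrices $Q=A_1X_1$, $K=A_2X_2$ and $V=A_3Y$ have entries bounded by $B$. With $\mathsf X=X_1\otimes X_2$, the scores are

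$$L_{ij}=\frac1dQ_iW_{i-j}K_j^\top=\frac1d\sum_{a,b\in[d]}\ \sum_{f\in[d]^2}A_1(i,a)\,A_2(j,b)\,\mathsf X_{(a,b),f}\,W_{i-j}(f).$$

Let $s$ be the row-wise softmax of $L$, let $o=sV$, and let $\mathsf{Loss}=\frac12\|o-E\|_F^2$. The problem $\mathsf{Att}_W(B,\epsilon)$ asks for $o$. The problem $\mathsf{Grad}_W(B,\epsilon)$ asks for $G=\mathrm d\,\mathsf{Loss}/\mathrm d\mathsf X$. Both allow entrywise error $\epsilon$.

Differentiating the softmax gives the closed form (compare [CHL+24, Lemma 4.1])

$$G_{(a,b),f}=\frac1d\sum_{i,j}s_{ij}\,\langle o_i-E_i,\ V_j-o_i\rangle\,A_1(i,a)\,A_2(j,b)\,W_{i-j}(f).\tag{2}$$

**Definition 3.3 (Windows and active pairs).** A *window* of $W$ is a triple $(I,J,\gamma)$, where $I,J\subseteq[n]$, the scale $\gamma\in[n^{-O(1)},1]$ is a power of $4$, and $\|W_{i-j}\|_\infty\le\gamma$ on $I\times J$. A pair $(i,j)\in I\times J$ is $\delta$-*active* if $\|W_{i-j}\|_*\ge\delta\gamma d$. We write $M_\delta(W)$ for the number of $\delta$-active pairs in the full window $([n],[n],1)$.

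Other windows are needed only for Corollary 6.3.

### 3.3 Orthogonal Vectors and Gap Inner Product

**Hypothesis 3.4 (OVH).** For every $\epsilon_0>0$ there is $c$ such that no $O(N^{2-\epsilon_0})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain an orthogonal pair, one vector from each list.

For lists $u_1,\dots,u_N$ and $v_1,\dots,v_N$ in $\{0,1\}^D$, let $\mathsf{OPT}=\max_{x,y}\langle u_x,v_y\rangle$.

**Lemma 3.5 ([Che18, Theorem 1.5 and its proof]; see also [CW19]).** Assume OVH. For all $\epsilon_0>0$ and $\tau\ge2$ there is $c$ such that, for $D=\lceil c\log N\rceil$, no $O(N^{2-\epsilon_0})$-time algorithm outputs a number in $[\mathsf{OPT},\tau\,\mathsf{OPT}]$.

An instance of $\mathsf{GapIP}(\tau,p)$ consists of two such lists and a threshold $T\in[pD,D]$. It is a *yes* instance if $\mathsf{OPT}\ge T$ and a *no* instance if $\mathsf{OPT}<T/\tau$.

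**Lemma 3.6 (Gap version).** Assume OVH. For all $\epsilon_0\in(0,1/2)$ and $\tau\ge2$ there are $c\ge1$ and $p\in(0,1)$ such that $\mathsf{GapIP}(\tau,p)$ with $D=\lceil c\log N\rceil$ has no $O(N^{2-\epsilon_0})$-time algorithm.

*Proof.* See Appendix A.1. ∎

## 4 Gradient Computation Time for a Given Encoding

The cost of the following algorithm depends on how many pairs can have a large score.

**Theorem 4.1 (Upper bound).** For all $q\in(0,1)$ and $c\ge1$ there is $\delta'>0$ with the following property. Suppose that $d\le c\log n$, that $\epsilon\ge n^{-c}$, and that all numbers have at most $c\log n$ bits. Then for every encoding $W$ and every $B$, both $\mathsf{Att}_W(B,\epsilon)$ and $\mathsf{Grad}_W(B,\epsilon)$ can be solved in time

$$O(n^{1+q})+M\cdot\mathrm{polylog}\,n,\qquad\text{where } M=\#\{(i,j):B^2\|W_{i-j}\|_1>\delta'd\log n\}.$$

*Proof sketch.* We evaluate the $M$ exceptional pairs directly. On the other pairs we replace $\exp$ by a polynomial and use the FFT. The full proof is in Appendix B. ∎

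**Remark 4.2.** For sparse $W$ and $B=o(\sqrt{\log n})$ we have $M=0$, which is the setting of [CHL+24, Theorem 5.7]. We give an independent proof because the low-rank statement used there (their Lemma 5.2) fails for general $W$, an obstacle already noted in [AS25]. Take $d=1$, $Q=K=\mathbf 1$, $W_0=1$, and $W_t=0$ for $t\neq0$. The least singular value of $s$ is then $(e-1)/(n+e-1)$, which exceeds $1/n$ for $n\ge3$. So every entrywise $n^{-2}$-approximation of $s$ has rank $n$.

## 5 Embed Gap Inner Product in an Arbitrary Encoding

Section 5.1 explains the idea. Sections 5.2 and 5.3 extract structure from $W$, and Section 5.4 states two tail bounds. Section 5.5 builds a random attention instance, and Section 5.6 reads the answer from its gradient.

### 5.1 Technique Overview

Suppose that $W_{i-j}$ is diagonal with diagonal $w$. For Boolean vectors $u$ and $v$, the score is proportional to $\sum_fw_fu_fv_f$. We cannot control the signs of $w$, since they change with $i-j$. We therefore multiply the coordinates by our own random signs. Every score now has mean zero, and its *variance* is governed by $\langle u,v\rangle$.

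A score exceeds $\Omega(\sqrt{\eta\log n})$ standard deviations with probability at least $n^{-\eta}$. On the other hand, with high probability no score exceeds $O(\sqrt{\log n})$ standard deviations. A large constant gap in variance therefore becomes a gap in scores, at the price of $n^\eta$ repetitions. Lemma 3.6 supplies such a gap for every $\eta>0$.

The rest of this section works in the following setting.

**Condition 5.1.** The numbers $\delta\in(0,1)$, $\kappa\ge1$ and $\alpha\in(1,2]$ are constants, and $n$ is sufficiently large. The $(n,d)$-encoding $W$ is $\kappa$-sparse, with $\log n\le d\le n^{o(1)}$. It has a window $(I,J,\gamma)$ with at least $n^\alpha$ pairs that are $\delta$-active. On $I\times J$ we write $w_{ij}=W_{i-j}/\gamma$.

### 5.2 Find a Common Diagonal

Write a position $f\in S$ as $(a_f,b_f)$. A set $F\subseteq S$ is an *induced matching* if $(a_f,b_{f'})\notin S$ for all distinct $f,f'\in F$. In particular, its rows are distinct and so are its columns. On these rows and columns, every $W_t$ acts as a diagonal matrix.

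**Lemma 5.2 (Common diagonal).** There is $\beta=\beta(\delta,\kappa)\in(0,1)$ such that, in time $n^{2+o(1)}$, we can find disjoint sets $F_0,F_1\subseteq S$ with two properties.

- The union $F=F_0\cup F_1$ is an induced matching.
- At least $\beta n^\alpha$ pairs $(i,j)\in I\times J$ are *good*, meaning that each of $F_0$ and $F_1$ contains at least $\beta d$ positions $f$ with $|w_{ij}(f)|\ge\beta$.

*Proof.* Let $\Delta_0=\lceil8\kappa^2/\delta^2\rceil$. Call a row or column *heavy* if it contains more than $\Delta_0$ positions of $S$. Call a position of $S$ *light* if neither its row nor its column is heavy.

Fix an active pair, and let $w'$ be the part of $w_{ij}$ that lies in heavy rows or columns. Then

$$\|w'\|_*\le\sqrt{\operatorname{rank}(w')}\,\|w'\|_F\le\sqrt{2\kappa d/\Delta_0}\cdot\sqrt{\kappa d}\le\delta d/2,$$

where the first step is Cauchy–Schwarz, the second counts the heavy rows and columns and the nonzero entries, and the third uses the choice of $\Delta_0$.

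So the light entries have absolute sum at least $\delta d/2$. Entries of absolute value below $\delta/(4\kappa)$ contribute at most $\delta d/4$. Hence at least $\delta d/4$ light entries have absolute value at least $\delta/(4\kappa)$. Call these entries *large*.

Say that light positions $f$ and $f'$ conflict if $(a_f,b_{f'})\in S$ or $(a_{f'},b_f)\in S$. Each light position conflicts with fewer than $\chi=2\Delta_0^2$ others. Greedy coloring therefore splits the light positions into $\chi$ induced matchings, independently of $(i,j)$.

Put $\theta=\delta/(4\chi)$ and $m=\lceil4/\theta\rceil$. Cut each matching into $m$ pieces of size at most $\lceil d/m\rceil\le\theta d/2$. For each active pair, some matching has at least $\theta d$ large entries. No piece holds more than $\theta d/2$ of them, so its two richest pieces each hold at least $\theta d/(2m)$.

There are at most $\chi m^2$ ways to choose two pieces of one matching. Set $\beta=\min\{\delta/(4\kappa),\ \theta/(2m),\ 1/(\chi m^2)\}$, and take the choice with the most good pairs. ∎

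### 5.3 Choose the Dummy Keys

Each query needs one dummy key whose score we control.

**Lemma 5.3 (Dummy keys).** In time $n^{2+o(1)}$ we can find a partition $J=J_0\cup J_1$ with the following property. Call $i\in I$ *live* if $(i,j(i))$ is good for some $j(i)\in J_0$. Let $\mathcal P$ be the set of good pairs $(i,j)$ with $i$ live and $j\in J_1$. Then $|\mathcal P|\ge n^{\alpha-o(1)}$.

*Proof.* Consider the at most $4\log n$ partitions in which $J_0$ consists of the indices with a given value of a given binary digit. At most $n$ good pairs are the only good pair in their row. Any other good pair $(i,j)$ shares its row with a good pair $(i,j')$, and one of our partitions has $j'\in J_0$ and $j\in J_1$. The best partition thus has $|\mathcal P|\ge(\beta n^\alpha-n)/(4\log n)$. ∎

### 5.4 Tails of a Randomly Signed Score

**Lemma 5.4 (Two tail bounds).** Let $w$ be a vector of at most $d$ entries in $[-1,1]$. Let the variables $\xi_f$ be independent, equal to $+1$ and to $-1$ with probability $\theta/2$ each, and equal to $0$ otherwise. Put $Z=\sum_fw_f\xi_f$.

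- **Part 1.** For $z>0$, we have $\Pr[Z>\sqrt{2\theta dz}+z]\le e^{-z}$.
- **Part 2.** Suppose that at least $\beta d$ entries satisfy $|w_f|\ge\beta$. If $r\ge1$ is an integer and $\beta\theta d\ge8r$, then $\Pr[Z\ge\frac\beta4\sqrt{\beta\theta dr}]\ge16^{-r}/4$.

*Proof.* See Appendix A.2. ∎

### 5.5 Construct the Random Instance

**Constants.** Fix $\eta\in(0,1)$ and $k\ge2$, and set

$$c_1=\beta^{3/2}\sqrt\eta/8,\qquad\zeta=c_1\beta^2/40,\qquad\tau=32k/\zeta^2.$$

Given $p\in(0,1)$, choose $C$ so that

$$\beta pC\ge3,\qquad pC\ge64k^2/\zeta^2,\qquad C^2\ge160/(\beta^2c_1\sqrt p).\tag{3}$$

Note that $\tau$ does not depend on $p$. Assume from now on that $d\ge C\log n$.

Take an instance of $\mathsf{GapIP}(\tau,p)$ with $4n\le N\le n^k$. Put $\rho=T/D\ge p$ and $R=\sqrt{\rho d\log n}$. Let $B_0$ be the largest power of two that is at most $C(d\log n)^{1/4}$. Choose powers of two $H$ and $\Lambda$ with

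$$\frac{5\log n}{\beta^2}\le H\le\frac{10\log n}{\beta^2},\qquad\frac{2Hd}{c_1R}\le\Lambda\le\frac{4Hd}{c_1R}.$$

Both are at most $40\sqrt{d\log n}/(\beta^2c_1\sqrt p)$, which is at most $B_0^2$ by (3).

**Random choices.** Independently and uniformly, choose indices $x_i,y_j\in[N]$ for all $i,j\in[n]$. For each $f\in F_1$, choose a coordinate $\pi_f\in[D]$ and a sign $\sigma_f$ in the same way.

**Queries, keys and values.** For live $i$, set

$$Q(i,a_f)=\frac1{B_0\sqrt\gamma}\cdot\begin{cases}H\operatorname{sign}w_{i,j(i)}(f)&\text{if }f\in F_0,\\ \Lambda\,\sigma_f\,u_{x_i}(\pi_f)&\text{if }f\in F_1.\end{cases}$$

For the keys, set

$$K(j,b_f)=\frac{B_0}{\sqrt\gamma}\cdot\begin{cases}1&\text{if }j\in J_0,\ f\in F_0,\\ v_{y_j}(\pi_f)&\text{if }j\in J_1,\ f\in F_1.\end{cases}$$

Let $V_j=(B_0,\dots,B_0)$ for $j\in J_1$. All other entries of $Q$, $K$ and $V$ are zero. Every entry is bounded by $B_0/\sqrt\gamma$ and has $O(\log n)$ bits.

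**Scores.** Let $i$ be live. Since $F$ is an induced matching, only positions in $F$ contribute to $L_{ij}$. For $j\in J_0$ the score is $\frac Hd\sum_{f\in F_0}w_{ij}(f)\operatorname{sign}w_{i,j(i)}(f)$, and for $j\notin J$ it is zero. As $(i,j(i))$ is good, we get

$$L_{i,j(i)}\ge\beta^2H\ge5\log n,\qquad L_{ij}\le H\ \text{ for all }j\notin J_1.\tag{4}$$

For $j\in J_1$ we have

$$L_{ij}=\frac\Lambda dZ_{ij},\qquad Z_{ij}=\sum_{f\in F_1}w_{ij}(f)\,\sigma_f\,u_{x_i}(\pi_f)\,v_{y_j}(\pi_f),\qquad|L_{ij}|\le B_0^2.\tag{5}$$

Call the instance *quiet* if $L_{ij}\le\log n$ for all live $i$ and all $j\in J_1$. Call it *loud* if $L_{ij}\ge2H$ for some $(i,j)\in\mathcal P$.

**Lemma 5.5 (Score gap).** A no instance gives a quiet instance with probability at least $1-n^{-2}N^{-2}$. A yes instance gives a loud instance with probability at least $n^{\alpha-2\eta}/N^2$.

*Proof.* Once the indices are fixed, $Z_{ij}$ has the form in Lemma 5.4 with $\theta=\langle u_{x_i},v_{y_j}\rangle/D$.

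In a no instance, $\theta<\rho/\tau$. Apply Part 1 with $z=4k\log n$. Except with probability $n^{-4k}$,

$$Z_{ij}\le R\sqrt{8k/\tau}+4k\log n\le R\Big(\sqrt{8k/\tau}+\frac{4k}{\sqrt{pC}}\Big)\le\zeta R,$$

where the second step uses $\rho d\ge pC\log n$, and the third uses the choice of $\tau$ and (3). Then $L_{ij}\le4H\zeta/c_1=\beta^2H/10\le\log n$. A union bound over the pairs gives failure probability at most $n^{2-4k}\le n^{-2}N^{-2}$.

In a yes instance, fix $x^*,y^*$ with $\langle u_{x^*},v_{y^*}\rangle\ge T$. For $(i,j)\in\mathcal P$, consider the event that $i$ is the only row with index $x^*$ and $j$ is the only column with index $y^*$. These events are disjoint, and each has probability at least $N^{-2}(1-1/N)^{2n}\ge1/(2N^2)$.

Condition on one of them, so that $\theta\ge\rho$. Take $r=\lfloor\frac\eta3\log n\rfloor\ge\frac\eta4\log n$. By (3) we have $\beta\theta d\ge8r$. Part 2 gives $Z_{ij}\ge c_1R$, and hence $L_{ij}\ge2H$, with probability at least $n^{-\eta}/4$. The total probability is at least $|\mathcal P|\,n^{-\eta}/(8N^2)\ge n^{\alpha-2\eta}/N^2$. ∎

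### 5.6 Read the Answer from the Gradient

A single gradient call may miss a loud instance, because a saturated softmax has a tiny derivative. We therefore increase the scores gradually.

**Lemma 5.6 (Test).** Let $B\ge B_0/\sqrt\gamma$. One call to $\mathsf{Att}_W(B,1)$ distinguishes quiet instances from loud ones. So do $n^{o(1)}$ non-adaptive calls to $\mathsf{Grad}_W(B,1)$. The latter remains true if the calls return only $\mathrm d\,\mathsf{Loss}/\mathrm dX_1$ to error $1$.

*Proof.* Let $\Pi$ be the projection onto the coordinates $\{a_f:f\in F_1\}$. For $\lambda\in[0,1]$, use the input

$$A_1=Q,\quad A_2=K,\quad A_3=V,\quad E=0,\quad X_1=I_d-(1-\lambda)\Pi,\quad X_2=Y=I_d.$$

This multiplies the scores in (5) by $\lambda$ and leaves all other scores unchanged. Let $\mu_i(\lambda)=\sum_{j\in J_1}s_{ij}$. Every entry of $o_i$ equals $B_0\mu_i(\lambda)$.

**Forward pass.** Let $i$ be live. If $\lambda=0$, or if the instance is quiet, then (4) gives $\mu_i(\lambda)\le n\cdot n/n^5=n^{-3}$. If the instance is loud, then some live row has $1-\mu_i(1)\le ne^H/e^{2H}\le n^{-4}$. Since $B_0\ge8$ for large $n$, one forward call at $\lambda=1$ separates the two cases.

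**What a gradient call reveals.** Put $\Phi(\lambda)=\sum_{i\text{ live}}\mu_i(\lambda)^2$. The other rows do not depend on $\lambda$, so

$$\frac{dB_0^2}2\,\Phi'(\lambda)=\frac{\mathrm d\,\mathsf{Loss}}{\mathrm d\lambda}=\langle G,\Pi\otimes I_d\rangle=\sum_{f\in F_1}G_{f,f}.$$

For the last step, (2) shows that $G_{(a,b),(a,b)}$ vanishes unless $(a,b)\in S$ and $b$ is a column of $F$. For $a=a_f$, this forces $b=b_f$. The same derivative also equals the sum of the entries $(a_f,a_f)$ of $\mathrm d\,\mathsf{Loss}/\mathrm dX_1$ over $f\in F_1$. Either sum has at most $d$ terms, so one call determines $\Phi'(\lambda)$ to within $2/B_0^2\le1/32$.

**Smoothness.** Write $\mu=\mu_i=U/(U+U_0)$, where $U=\sum_{j\in J_1}e^{\lambda L_{ij}}$ and $U_0$ is constant. Let $\psi=U'/U$. The numbers $\psi$ and $\psi'$ are a mean and a variance of the scores in (5), so $|\psi|\le B_0^2$ and $0\le\psi'\le B_0^4$. We have

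$$(\mu^2)'=2\mu^2(1-\mu)\psi,\qquad(\mu^2)''=2\mu^2(1-\mu)\big((2-3\mu)\psi^2+\psi'\big).$$

Summing over the live rows gives $|\Phi'|\le2B_0^2\Phi$ and $|\Phi''|\le6B_0^4\Phi$.

**The test.** Query all multiples of $1/(16B_0^4)$ in $[0,1]$, of which there are $n^{o(1)}$. Accept if some estimate of $\Phi'$ exceeds $1/8$.

In a quiet instance, $\Phi\le n^{-5}$ throughout. Hence $|\Phi'|=o(1)$ and we reject.

In a loud instance, $\Phi(0)\le n^{-5}$ and $\Phi(1)>1/2$. Let $\lambda^*$ be the first point where $\Phi=1/2$. By the mean value theorem, $\Phi'(\lambda_1)\ge0.49$ for some $\lambda_1<\lambda^*$. On $[0,\lambda^*]$ we have $|\Phi''|\le3B_0^4$. So at the last grid point not exceeding $\lambda_1$, we have $\Phi'\ge0.49-3/16>1/4$, and we accept. ∎

## 6 Hardness

Section 6.1 proves the main result. Section 6.2 shows that it is tight, and Section 6.3 gives the unconditional bound.

### 6.1 Lower Bound for Every Encoding

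**Theorem 6.1 (Main result).** Assume OVH. For all $q,\delta\in(0,1)$, $\kappa\ge1$ and $k\ge2$ there is $C$ such that the following holds for every $\alpha\in[1+q,2]$.

For each large $n$, let $W$ be any $\kappa$-sparse $(n,d)$-encoding with $C\log n\le d\le n^{o(1)}$. Suppose that it has a window $(I,J,\gamma)$ with at least $n^\alpha$ pairs that are $\delta$-active, and that $W$ and the window can be computed from $n$ in time $O(n^k)$. Let

$$B\ge C(d\log n)^{1/4}/\sqrt\gamma.$$

Then neither $\mathsf{Att}_W(B,1)$ nor $\mathsf{Grad}_W(B,1)$ can be solved in time $O(n^{\alpha-q})$, even after $O(n^k)$ time of preprocessing on $W$. The same holds for the gradient with respect to $X_1$ alone.

For the full window and $d=\Theta(\log n)$, the required entry size is $O(\sqrt{\log n})$. If every $W_t$ is orthogonal up to rounding, we may take $\delta=1/2$ and $\alpha=2$.

*Proof.* Let $\eta=q/4$, and take $\tau$ from Section 5.5. Lemma 3.6 with $\epsilon_0=q/(4k)$ gives $c$ and $p$. Choose $C$ by (3).

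Suppose that a fast algorithm exists. Given a $\mathsf{GapIP}(\tau,p)$ instance of size $N$, put $n=\lceil N^{1/k}\rceil$, so that $4n\le N\le n^k$ for large $N$. Compute $W$, its window, and the sets in Lemmas 5.2 and 5.3. Preprocess $O(\log N)$ independent copies of the algorithm. All of this takes time $N^{1+o(1)}$. We answer each call by the entrywise median of the copies, which fails with probability at most $N^{-3}$.

Now draw $\lceil3N^2/n^{\alpha-2\eta}\rceil\le N^2$ independent instances as in Section 5.5. Apply the test of Lemma 5.6 to each, and answer yes if any test accepts. With probability $1-o(1)$, all calls are answered correctly. By Lemma 5.5, a yes instance is accepted with probability at least $1-e^{-3}-o(1)$, and a no instance with probability $o(1)$.

Since $\alpha-q\ge1$, building and testing one instance takes time $n^{\alpha-q+o(1)}$. The total time is

$$N^{1+o(1)}+N^2n^{2\eta-q+o(1)}=N^{2-q/(2k)+o(1)}=O(N^{2-\epsilon_0}).$$

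This contradicts Lemma 3.6. ∎

### 6.2 Exact Time Exponents

A *scheme* assigns to each $(n,d)$ an encoding of degree $\Delta=O(1)$, computable in time $\mathrm{poly}(n,d)$. We say that a scheme has *time exponent $\alpha$* at a given entry bound if, with $d=\lceil C\log n\rceil$, the forward pass and the gradient both satisfy the following.

- For all constants $C$ and $q>0$, error $1/\mathrm{poly}(n)$ can be achieved in time $O(n^{\alpha+q})$.
- For every $q\in(0,\alpha-1)$ there is $C$ for which error $1$ cannot be achieved in time $O(n^{\alpha-q})$.

**Corollary 6.2 (Active pairs determine the exponent).** Assume OVH. Suppose that there are $\alpha$ and $\delta_0\in(0,1)$ such that a scheme satisfies $n+M_\delta(W)=n^{\alpha+o(1)}$ for every constant $C$ and every $\delta\in(0,\delta_0]$. Then it has time exponent $\alpha$ at $B=C\sqrt{\log n}$.

*Proof.* By (1), every pair counted in Theorem 4.1 is $\delta'/(C^2\Delta)$-active. This gives the upper bound.

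For the lower bound, apply Theorem 6.1 to the full window with $\kappa=\Delta$, $\delta=\delta_0$, exponent $\alpha-q/2$ and slack $q/2$. Let $C_0$ be its constant. For large enough $C$, we have both $d\ge C_0\log n$ and $C\sqrt{\log n}\ge C_0(d\log n)^{1/4}$. ∎

Every $\alpha\in[1,2]$ occurs: take $W_t=I_d$ for $|t|\le n^{\alpha-1}$ and $W_t=0$ otherwise. The next result says how much a decaying encoding can raise the entry bound.

**Corollary 6.3 (Power-law decay).** Assume OVH, and fix $a,b,\delta>0$. Suppose that a scheme satisfies

$$\|W_t\|_\infty\le(1+|t|)^{-a}\qquad\text{and}\qquad\|W_t\|_*\ge\delta d\,(1+|t|)^{-a}.$$

Then at $B=n^b$ it has time exponent $\alpha=1+\min\{1,2b/a\}$.

*Proof.* We have $\|W_t\|_1\le\Delta d(1+|t|)^{-a}$. So for large $n$, the pairs counted in Theorem 4.1 satisfy $|i-j|\le n^{2b/a}$. There are $O(n^\alpha)$ such pairs, which gives the upper bound.

For the lower bound, cut $[n]$ into consecutive blocks of length $h=\lceil n^{\alpha-1-q/4}\rceil$. Let $I$ be the union of the blocks numbered $0$ modulo $4$, and let $J$ be the union of those numbered $2$ modulo $4$. Every pair in $I\times J$ has $|i-j|>h$. So $(I,J,\gamma)$ is a window for the power of four $\gamma\in[h^{-a},4h^{-a})$.

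There are $\Omega(nh)\ge n^{\alpha-q/2}$ pairs in $I\times J$ with $|i-j|<3h$, and each is $(3^{-a}\delta/4)$-active. Moreover,

$$(d\log n)^{1/4}/\sqrt\gamma\le n^{b-aq/8+o(1)}.$$

Theorem 6.1 therefore applies at $B=n^b$, with exponent $\alpha-q/2$ and slack $q/2$. ∎

### 6.3 An Unconditional Lower Bound

Suppose that Alice holds $A_1$ and $E$, and Bob holds $A_2$ and $A_3$. They share the weights, the encoding and a source of random bits. Alice must produce the output.

**Theorem 6.4 (Communication).** For all $q,\delta\in(0,1)$ and $\kappa\ge1$ there is $C$ such that the following holds under Condition 5.1. If $d\ge C\log n$ and $B\ge C(d\log n)^{1/4}/\sqrt\gamma$, then every protocol for $\mathsf{Att}_W(B,1)$ or $\mathsf{Grad}_W(B,1)$ exchanges at least $n^{\alpha-1-q}$ bits.

*Proof.* Deciding whether two subsets of $[N]$ intersect requires $\Omega(N)$ bits, even with shared randomness [KS92]. Take $N=4n$, $k=2$ and $\eta=q/3$. Let $\tau$ be as in Section 5.5, and put $m=\lceil\tau\rceil+1$ and $p=1/m$. Choose $C$ by (3).

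Index the $D$ coordinates by the strings $z\in[m]^N$. If $x$ is in Alice's set, let $u_x$ be the indicator of $\{z:z_x=1\}$, and otherwise let $u_x=0$. Define $v_y$ from Bob's set in the same way. With $T=D/m$, intersecting sets give $\mathsf{OPT}=T$, and disjoint sets give $\mathsf{OPT}\le T/m<T/\tau$.

Lemmas 5.5 and 5.6 place no restriction on $D$. Alice can form $Q$, and Bob can form $K$ and $V$, without communication. As in Theorem 6.1, they can then decide intersection with $n^{2-\alpha+2\eta+o(1)}$ runs of the protocol. One run must therefore cost at least $n^{\alpha-1-2\eta-o(1)}\ge n^{\alpha-1-q}$ bits. ∎

For $\alpha=2$, this is within a factor $n^{q+o(1)}$ of sending the whole input.

## 7 Conclusion

Under OVH, the $\sqrt{\log n}$ barrier for training RoPE attention holds for every fixed, efficiently computable, sparse encoding with $n^{1+\Omega(1)}$ active pairs. For supports of bounded degree, the number of active pairs gives the exact time exponent, whatever the signs or algebraic structure of the position matrices.

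Two cases remain open. The first is a sparse support with a few dense rows, where the norms in Theorems 4.1 and 6.1 can be far apart. The second lies outside the class of [CHL+24] and consists of dense encodings, such as independent random orthogonal matrices. There the variance of a score depends only on the lengths of the query and the key, so our method has no signal to amplify.

# Appendix

## A Preliminary Facts

### A.1 Proof of Lemma 3.6

Take $c$ from Lemma 3.5, applied with $\epsilon_0/2$ and $\tau$. Choose $p$ so small that $(e/p)^{pD}\le N^{1/4}$.

For $T<pD$, there are at most $N^{1/4}$ sets of $T$ coordinates. For each set, check whether both lists contain a vector that is all ones on it. This decides whether $\mathsf{OPT}\ge T$ in time $N^{5/4+o(1)}$.

Suppose that $\mathsf{GapIP}(\tau,p)$ had an $O(N^{2-\epsilon_0})$-time algorithm. Amplify it and use it for each $T\ge pD$. Output the largest accepted $T\in[D]$, or $0$ if there is none. The output lies in $[\mathsf{OPT},\tau\,\mathsf{OPT}]$, and the total time is $O(N^{2-\epsilon_0/2})$. This contradicts Lemma 3.5. ∎

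### A.2 Proof of Lemma 5.4

**Part 1** is Bernstein's inequality. The summands are independent, centered and bounded by $1$, and their total variance is at most $\theta d$.

**Part 2** uses the standard blocking argument for sums of random signs (compare [Mon90]). Let $h$ count the indices with $|w_f|\ge\beta$ and $\xi_f\ne0$. It is binomial with mean at least $\beta\theta d\ge8$. By Chebyshev's inequality, $h\ge\beta\theta d/2\ge4r$ with probability at least $1/2$.

Condition on a support of $\xi$ for which this holds. Among these $h$ indices, form $r$ disjoint blocks of size $m=\lfloor h/r\rfloor\ge h/(2r)$. The sum $Z'$ over one block is symmetric, with $\mathbb EZ'^2\ge\beta^2m$ and $\mathbb EZ'^4\le3(\mathbb EZ'^2)^2$. The Paley–Zygmund inequality gives

$$\Pr[Z'\ge\beta\sqrt m/2]\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac13\ge\tfrac1{16}.$$

The sum over all indices outside the blocks is nonnegative with probability at least $1/2$. These $r+1$ events are independent. When they all occur, $Z\ge r\beta\sqrt m/2\ge\frac\beta4\sqrt{\beta\theta dr}$. ∎

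## B Proof of Theorem 4.1

**Parameters.** Let $c'$ be a sufficiently large constant, depending only on $c$. Choose $\nu\in(0,1)$ with $\nu\log(e(c+\nu)/\nu)\le q/4$, and put $g=\lfloor\nu\log n\rfloor$. Then $\binom{d+g}g\le n^{q/4}$.

Let $P_g$ be the Taylor polynomial of $\exp$ of degree $g$. For a small enough $\delta'\in(0,\nu/e)$ and all $|x|\le\delta'\log n$,

$$|P_g(x)-e^x|\le\frac{e^{|x|}|x|^{g+1}}{(g+1)!}\le n\,(e\delta'/\nu)^{\nu\log n}\le n^{-c'}.$$

Call an offset $t$, and each pair with that offset, *strong* if $B^2\|W_t\|_1>\delta'd\log n$. Call it *weak* otherwise. Weak pairs satisfy $|L_{ij}|\le\delta'\log n$.

**Approximate softmax.** Compute the $M$ strong scores directly. Let $m_i$ be the maximum of row $i$ after its weak scores are replaced by $0$. Then $\sum_je^{L_{ij}-m_i}\ge1/n$, and $m_i\ge0$ whenever the row contains a weak pair.

On strong pairs, let $\widetilde A_{ij}$ be $e^{L_{ij}-m_i}$, rounded to within $n^{-c'-1}$. On weak pairs, let $\widetilde A_{ij}=r_iP_g(L_{ij})$, where $r_i\in[0,1]$ is $e^{-m_i}$ rounded to the same accuracy. In both cases $\widetilde A_{ij}$ is within $2n^{-c'}$ of $e^{L_{ij}-m_i}$.

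Multiply each row of $\widetilde A$ by the reciprocal of its sum, rounded in the same way. The resulting matrix $\widetilde s$ satisfies $\|\widetilde s-s\|_\infty=O(n^{2-c'})$. Neither matrix is formed explicitly.

**Fast products.** For a weak offset $t=i-j$, expand

$$P_g(Q_iW_tK_j^\top/d)=\sum_{\mathbf a,\mathbf b}c_{\mathbf a\mathbf b}(t)\,Q_i^{\mathbf a}K_j^{\mathbf b}$$

over multi-indices $\mathbf a,\mathbf b$ of degree at most $g$. There are at most $n^{q/2}$ terms. Horner's rule finds their coefficients in time $n^{q/2}\,\mathrm{polylog}\,n$ for each $t$. Set $c_{\mathbf a\mathbf b}(t)=0$ for strong $t$.

Given sequences $(z_j)$ and $(\omega_t)$, the weak part of $\sum_j\widetilde A_{ij}\,\omega_{i-j}\,z_j$ equals

$$r_i\sum_{\mathbf a,\mathbf b}Q_i^{\mathbf a}\sum_j\big(c_{\mathbf a\mathbf b}(i-j)\,\omega_{i-j}\big)\big(K_j^{\mathbf b}z_j\big).$$

Each inner sum is a convolution. After clearing denominators, all numbers are integers with $\mathrm{polylog}\,n$ bits, so the FFT computes it exactly. We add the strong part directly. This gives all $n$ sums in time $(n^{1+q/2}+M)\,\mathrm{polylog}\,n$. Taking $z=\omega=1$ gives the row sums, so we can also form these products with $\widetilde s$ in place of $\widetilde A$.

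**Output and gradient.** With $d$ products we obtain $\widetilde o=\widetilde sV$. Formula (2) can be written as

$$G_{(a,b),f}=\frac1d\sum_i\sum_{l\in[d]}A_1(i,a)\,(o_{il}-E_{il})\Big(\sum_js_{ij}W_{i-j}(f)A_2(j,b)V_{jl}-o_{il}\sum_js_{ij}W_{i-j}(f)A_2(j,b)\Big).$$

So $\mathrm{poly}(d)$ further products evaluate it with $\widetilde s$ and $\widetilde o$ in place of $s$ and $o$. The total time is $O(n^{1+q})+M\,\mathrm{polylog}\,n$.

Each entry of $o$ or $G$ is a polynomial of degree at most three in the entries of $s$, and its coefficients have absolute sum $n^{O(c)}$. The error is therefore $n^{O(c)-c'}$, which is at most $\epsilon$ once $c'$ is large enough. ∎
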